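# Plug-in Estimators That Beat Every U-Statistic of Fixed Order: Optimal Rates for Graph Functionals of a Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a periodic density of $q$ variables, each in $[0,1]^d$, with Hölder smoothness $p$. A simple $q$-regular graph defines a polynomial functional of $f$: place a copy of $f$, differentiated $r<p/q$ times in each variable, at every vertex, and integrate out one variable along every edge. We find both the minimax rate and the best rate attainable by U-statistics of fixed order, for all such graphs when $r=0$ and for complete graphs when $r\ge1$. The rates are exact, apart from logarithms at no more than three values of $p$. They depend on the graph only through its clique number $\omega$, and they differ by a power of $n$ precisely when $\omega\ge4$ and $p<\omega r+d/4$.

For complete graphs with $q\ge2$ and $d<2qr$, a plug-in estimator attains the minimax rate. For every $\varepsilon>0$ there is an example in which it is root-$n$ consistent and efficient, while no U-statistic of fixed order converges as fast as $n^{-\varepsilon}$. These results are unconditional. Under the noisy XOR conjecture, the U-statistic exponent is also the best possible in polynomial time.

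*Key words and phrases.* Density functionals, optimal rates, plug-in estimators, U-statistics, injective norm, clique number.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a smooth density $f$, and let $\Lambda(f)$ be a number to be estimated. Goldstein and Messer (1992) asked how quickly this can be done, and whether some convenient family of estimators attains the best rate. For many differentiable functionals of a sufficiently smooth $f$, they showed that one may simply plug in a kernel estimate with a suitable bandwidth.

With less smoothness, the usual remedy is to replace the plug-in estimator by a U-statistic. The model case is

$$\Lambda(f)=\int|\nabla^rf|^2, \tag{1.1}$$

for which a U-statistic of order two is rate optimal at every smoothness. The remedy looks especially safe when $\Lambda$ is a polynomial, since every finite-dimensional truncation of $\Lambda$ then has an unbiased estimator.

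We show that it fails for a polynomial of degree four, and that a different plug-in estimator can succeed where it fails. With each variable ranging over $[0,1]^d$, consider

$$\Lambda(f)=\int f(x_1,x_2)f(x_1,x_3)f(x_2,x_3)\,dx \tag{1.2}$$

and

$$\Lambda(f)=\int f(x_1,x_2,x_3)f(x_1,x_4,x_5)f(x_2,x_4,x_6)f(x_3,x_5,x_6)\,dx. \tag{1.3}$$

If factors are drawn as vertices and variables as edges, then $\int f^2$, (1.2) and (1.3) are the complete graphs $K_2$, $K_3$ and $K_4$. For smoothness $p<d/4$, the exponents of $1/n$ in the root mean squared error are as follows.

| Functional | Best estimator | Best U-statistic of fixed order |
|---|---|---|
| $\int f^2$ | $4p/(4p+d)$ | $4p/(4p+d)$ |
| (1.2) | $3p/(2p+d)$ | $3p/(2p+d)$ |
| (1.3) | $3p/(2p+d)$ | $8p/(4p+3d)$ |

The last column allows arbitrary kernels of any fixed order. We prove that every simple regular graph has the same two exponents as its largest clique. The clique number thus plays the part that the index plays for Goldstein and Messer.

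When the factors are differentiated, as in (1.1), the gap reaches the parametric rate. Example 4 is a polynomial of degree $q+1$ for which a plug-in estimator is efficient at rate $n^{-1/2}$, although U-statistics of fixed order are slower than $n^{-2/q}$. Under a standard conjecture, so is every estimator that runs in polynomial time.

Here is the reason for the gap in (1.3). At one resolution, the coefficients of $f$ form an $N\times N\times N$ array $\theta$, and the functional has size at most $\|\theta\|_2^4$. The unbiased estimator contains a pure noise term of size $N^3/n^2$. It is therefore useless once $\|\theta\|_2^2<N^{3/2}/n$.

However, any two factors in (1.3) share only one variable. This makes the functional Lipschitz on Euclidean balls with respect to the *injective norm*, which tests an array only against products of vectors. In that norm $\theta$ can be estimated with squared error $N/n$. So we look for an array that lies in the known Euclidean ball and fits the data in the injective norm, and we plug it in.

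Bickel and Ritov (1988) found the rate for (1.1) when $d=1$. Birgé and Massart (1995), Laurent (1996) and Kerkyacharian and Picard (1996) treated other integral functionals using corrections of order two and three. Robins, Li, Tchetgen and van der Vaart (2008) developed corrections of all orders. Nemirovski (2000), Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) give guarantees over classes of smooth functionals. Such guarantees need not be sharp for an individual functional, which is our concern.

Cai and Low (2005) showed that quadratic rules can be suboptimal for a quadratic functional. There the cause is a sparse parameter space, and thresholding repairs the loss. Here the parameter space is an ordinary Hölder ball.

Contractions of a finite array along a graph are studied by Kunisky, Moore and Wein (2024), who use them as statistics for tensor principal component analysis. Kong and Valiant (2017) estimate spectral moments by U-statistics built on cycles. The two thresholds $N$ and $N^{3/2}$ above are familiar from tensor detection [Richard and Montanari (2014)], and Tang, Han and Zhang (2026) find related barriers for cumulant tensors. Our lower bounds adapt these detection arguments. The main new point is that a polynomial of fixed degree can be estimated, uniformly over a class with no rank constraint, beyond the point at which all U-statistics of fixed order fail. Other borrowed ideas are credited where they are used.

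Section 2 fixes the model and Section 3 describes the functionals. The theorems are in Section 4, examples in Section 5 and proofs in Section 6. The Appendix constructs the density estimator.

## 2. Notation and model assumptions

Let $\mathbb T=\mathbb R/\mathbb Z$. The observations are independent, with density $f$ on $(\mathbb T^d)^q$. For $p>0$, let $\|f\|_{C^p}$ be the sum of the supremum norms of the derivatives of order at most $\lfloor p\rfloor$, plus the Hölder seminorms of the highest ones when $p$ is not an integer. Fix $M>1$ and put

$$\mathscr W_p=\Big\{f\ge0:\ \int f=1,\ \|f\|_{C^p}\le M\Big\}.$$

The *risk* of an estimator $T$ is $\sup_{f\in\mathscr W_p}\{E_f(T-\Lambda(f))^2\}^{1/2}$, and $R_n$ is its infimum over all estimators.

An estimator has *order* $D$ if it is a sum of square-integrable functions, each depending on at most $D$ of the observations. The functions are otherwise arbitrary and may change with $n$. Let $R_{n,D}$ be the infimum of the risk over these estimators. The class includes all U- and V-statistics of order $D$. Conversely, symmetrizing one of its members gives a U-statistic with no greater risk. For polynomial $\Lambda$, kernel and series plug-in estimators with nonrandom tuning have fixed order, as do their Taylor corrections. Note that $R_{n,n}=R_n$.

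Let $(\phi_\xi)_{\xi\in\mathbb Z^d}$ be the real trigonometric orthonormal basis of $L^2(\mathbb T^d)$, indexed so that $\phi_\xi$ has frequency $\pm\xi$. Write $g[\xi_1,\dots,\xi_q]$ for the coefficients of $g$ in the product basis. For $j\ge0$ define

$$V_j=\operatorname{span}\{\phi_\xi:|\xi|_\infty<2^j\},\qquad H_j=V_j^{\otimes q}\ominus V_{j-1}^{\otimes q},\qquad V_{-1}=\{0\}.$$

Then $\dim V_j\le2^{(j+1)d}$. Let $f_j$ be the projection of $f$ on $H_j$. By Jackson's inequality there is a constant $L$ such that

$$\|f_j\|_2\le L2^{-jp}\qquad(f\in\mathscr W_p,\ j\ge0). \tag{2.1}$$

We use two estimators of $f_j$.

1. The *empirical projection* $\tilde f_j\in H_j$ is defined by $\langle\tilde f_j,\tau\rangle=n^{-1}\sum_i\tau(X_i)$ for $\tau\in H_j$. It is unbiased, and its covariance operator is at most $M/n$ times the identity.

2. The *constrained estimator* $\hat f_j\in H_j$ is constructed in the Appendix. Define the injective norm by
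$$\|g\|_\vee=\sup\{\langle g,u_1\otimes\cdots\otimes u_q\rangle:\|u_i\|_2\le1\}\le\|g\|_2.$$
Then
$$\|\hat f_j\|_2\le2L2^{-jp},\qquad E\|\hat f_j-f_j\|_\vee^2\le C\min\{2^{-2jp},2^{jd}/n\}. \tag{2.2}$$
Only finitely many $\hat f_j$ are nonzero, and we put $\hat f=\sum_j\hat f_j$.

Positive constants $c,C$ may depend on $p,q,d,M$ and the functional, but not on $n$, $D$, $f$ or resolution levels. We take $n$ to exceed a fixed constant. In statements about running time, $p$ is rational, and an estimator is a randomized algorithm that reads binary digits of the observations.

The following unproved assumption is used only in Theorem 4.4.

**Assumption 2.1** (noisy $\ell$-XOR). *An instance with parameters $(N,n,a)$ consists of $n$ pairs $(i,y)$, with $i$ uniform on $\{1,\dots,N\}^\ell$ and $y=\pm1$. Under the null hypothesis the pairs are independent and $E(y\mid i)=0$. Under the alternative, a uniform $\sigma\in\{\pm1\}^N$ is drawn once; given $\sigma$, the pairs are independent and $E(y\mid i,\sigma)=a\sigma_{i_1}\cdots\sigma_{i_\ell}$.*

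*We assume that, for every $\delta>0$, no randomized polynomial-time test has both error probabilities tending to zero along a sequence with $N\to\infty$, $n\le N^{1/\delta}$, $a\le1/2$ and $na^2\le N^{\ell/2-\delta}$.*

For $\ell\ge3$ this is the usual conjectured threshold, in the version that allows repeated indices. See Bresler and Harbuzova (2026) for the evidence, and for the identification of its dense case with tensor principal component analysis.

## 3. Classification and continuity of graph functionals

### 3.1. Classification

Let $G$ be a $q$-regular graph on the vertices $1,\dots,k$, with $q\ge1$ and with no loops or multiple edges. List the edges at each vertex $v$ in any fixed order $e(v,1),\dots,e(v,q)$. Let $r\ge0$ be an integer. We assume throughout that $p>qr$.

**Definition 3.1.** With one frequency $\xi_e\in\mathbb Z^d$ for each edge, and with $0^0=1$, put

$$\Lambda(g_1,\dots,g_k)=\sum_{(\xi_e)}\ \prod_e(2\pi|\xi_e|)^{2r}\prod_vg_v[\xi_{e(v,1)},\dots,\xi_{e(v,q)}]. \tag{3.1}$$

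The *graph functional* of $(G,r)$ is $\Lambda(f)=\Lambda(f,\dots,f)$.

The series converges absolutely for $g_v\in C^{qr}$. To see this, split each edge weight equally between its endpoints and apply Proposition 3.2 below.

When $r=0$, Parseval's identity gives

$$\Lambda(f)=\int\prod_vf(x_{e(v,1)},\dots,x_{e(v,q)})\prod_edx_e.$$

When $r\ge1$, one first applies $\nabla^r$ in each variable of each factor, and takes the inner product of the two derivatives belonging to each edge.

If every $g_v$ is a product $\bigotimes_{e\ni v}g_{v,e}$, then

$$\Lambda(g_1,\dots,g_k)=\prod_{e=uv}\langle g_{u,e},g_{v,e}\rangle_r,\qquad\langle g,g'\rangle_r=\int_{\mathbb T^d}\nabla^rg\cdot\nabla^rg'. \tag{3.2}$$

Let $\omega$ be the number of vertices in a largest clique of $G$. For $1\le s\le q+1$ define

$$b_s=s\{p-(s-1)r\},\qquad\alpha_s=\frac{b_s}{2p+(s-1)d/2},\qquad\beta_s=\frac{b_s}{2p+d}.$$

Thus $\alpha_1=1/2$ and $\alpha_3=\beta_3$. The two exponents of interest are

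$$\gamma_U=\min\{\tfrac12,\alpha_\omega\},\qquad
\gamma_*=\begin{cases}\gamma_U,&\omega=2,\\ \min\{\tfrac12,\beta_3,\beta_\omega\},&\omega\ge3.\end{cases}$$

We record two elementary facts.

**(F1)** For $s\ge2$, the sign of $\alpha_s-1/2$ is that of $p-sr-d/4$, and the sign of $\beta_s-1/2$ is that of $p-sr-d/(2s-2)$. For $s>s'$, the sign of $\beta_s-\beta_{s'}$ is that of $p-(s+s'-1)r$.

**(F2)** If $s'<s<s''$, then $\alpha_s\ge\min\{\alpha_{s'},\alpha_{s''}\}$. The inequality is strict if $r\ge1$ or $\alpha_{s'}\ne\alpha_{s''}$. The same holds for $\beta$.

The first is direct algebra. The second holds because $b_s$ is concave in $s$, strictly so when $r\ge1$, and the denominators are positive and affine in $s$.

By (F1), the exponents $\gamma_U$ and $\gamma_*$ reach $1/2$ at

$$p_U=\omega r+\frac d4\qquad\text{and}\qquad p_*=\max\Big\{3r+\frac d4,\ \omega r+\frac d{2\omega-2}\Big\}$$

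respectively, except that $p_*=p_U$ when $\omega=2$. We call $p$ *exceptional* if it equals $p_U$, $p_*$ or $(\omega+2)r$. For $r=0$ the only exceptional value is $d/4$.

### 3.2. Continuity

The first bound is a standard form of the Cauchy–Schwarz inequality.

**Proposition 3.2.** *Take finitely many square-summable arrays, in which each index either occurs once or is shared by exactly two different arrays. Multiply the arrays and sum over the shared indices. The Euclidean norm of the result is at most the product of their Euclidean norms.*

**Proof.** Summing two arrays over all the indices they share is a matrix multiplication, and the Hilbert–Schmidt norm is submultiplicative. Replace the pair by the result and repeat. □

The next proposition weakens the norm on any one factor. It is an $L^2$ form of the argument behind the counting lemma for linear hypergraphs; compare Kohayakawa, Nagle, Rödl and Schacht (2010). For $\mathbf j=(j_1,\dots,j_k)$ put

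$$\lambda(\mathbf j)=\prod_{e=uv}2^{2r\min(j_u,j_v)}.$$

**Proposition 3.3.** *If $g_u\in H_{j_u}$ for all $u$, then for every vertex $v$,*

$$|\Lambda(g_1,\dots,g_k)|\le C\lambda(\mathbf j)\,\|g_v\|_\vee\prod_{u\ne v}\|g_u\|_2.$$

*For an unweighted contraction of arbitrary finite arrays along $G$, the same bound holds with $C\lambda(\mathbf j)$ replaced by $1$.*

**Proof.** On an edge $uu'$, only frequencies with $|\xi|_\infty<2^{\min(j_u,j_{u'})}$ contribute. Absorb this restriction and the edge weight into an endpoint other than $v$. This multiplies the product of the norms by at most $C\lambda(\mathbf j)$, so it suffices to treat the unweighted case.

Fix the indices on all edges not incident to $v$. Because $G$ is simple, the edges at $v$ lead to $q$ different neighbors, and each neighbor's array is now a vector. The sum over the $q$ free indices pairs $g_v$ with the tensor product of these vectors. Its absolute value is at most $\|g_v\|_\vee\prod_{u\sim v}g_u'$, where $g_u'$ is the Euclidean norm of the vector at $u$.

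Regard $g_u'$ as an array in the other indices of $g_u$. Then $\|g_u'\|_2=\|g_u\|_2$. For the remaining vertices $u\ne v$, put $g_u'=|g_u|$. What is left is the contraction of the arrays $g_u'$ along $G-v$, and Proposition 3.2 bounds it by $\prod_{u\ne v}\|g_u\|_2$. □

## 4. Statement of results

In this section $\Lambda$ is a graph functional, $p>qr$, and **either $r=0$ or $G$ is complete**. The first theorem gives the optimal rate.

**Theorem 4.1.** *If $p$ is not exceptional, then*

$$cn^{-\gamma_*}\le R_n\le Cn^{-\gamma_*}.$$

*If $p$ is exceptional, the same holds with an extra factor $(\log n)^k$ on the right.*

The second gives the optimal rate among U-statistics.

**Theorem 4.2.** *For all $1\le D\le n$,*

$$R_{n,D}\ge c\max\Big\{n^{-1/2},\ \big(nD^{(\omega-3)_+/2}\big)^{-\alpha_\omega}\Big\}.$$

*An estimator of order $k$, computable in polynomial time, has risk at most $Cn^{-\gamma_U}$, with an extra factor $(\log n)^k$ if $p=p_U$. Hence $R_{n,D}\asymp n^{-\gamma_U}$ for every fixed $D\ge k$ and $p\ne p_U$.*

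*Moreover, $\gamma_U<\gamma_*$ if and only if $\omega\ge4$ and $p<p_U$.*

In the last case, the order of a minimax estimator must grow at least as a power of $n$. The next theorem gives a range in which direct substitution is optimal.

**Theorem 4.3.** *Let $G=K_{q+1}$, with $q\ge2$ and $d<2qr$. Then $p_*=(q+1)r+d/(2q)$, and the plug-in estimator $\Lambda(\hat f)$ has risk at most $Cn^{-\gamma_*}$, with an extra factor $(\log n)^k$ if $p=p_*$.*

*If $p>p_*$, the derivative of $\Lambda$ at $f\in\mathscr W_p$ has the form $h\mapsto\int hw_f$ with $w_f\in L^2$. Uniformly over $\mathscr W_p$,*

$$\Lambda(\hat f)-\Lambda(f)=\frac1n\sum_{i=1}^n\Big\{w_f(X_i)-\int w_ff\Big\}+o_P(n^{-1/2}). \tag{4.1}$$

The summand in (4.1) is the nonparametric efficient influence function. This is the sense in which we call $\Lambda(\hat f)$ efficient.

**Remark.** The estimator $\hat f$ depends on $p$ and $M$, but not on $G$ or $r$. It also estimates $f$ in $L^2$ at the usual optimal rate $n^{-p/(2p+qd)}$; see the Appendix. Its definition involves exponentially many test functions, and the last theorem indicates that no fast substitute exists.

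**Theorem 4.4.** *Let $\omega\ge4$ and $p<p_U$, and suppose that Assumption 2.1 holds for $\ell=\omega-1$. Then for every $\eta>0$, no polynomial-time estimator has risk $O(n^{-\gamma_U-\eta})$.*

## 5. Examples

**Example 1** (one edge). For $G=K_2$ we obtain (1.1), and both exponents equal $\min\{1/2,\,4(p-r)/(4p+d)\}$. This is the classical rate, with its threshold at $2r+d/4$.

**Example 2** (cycles). Let $q=2$ and $r=0$, and let $F$ be the integral operator with kernel $f$. Cycles give the traces of products of three or more copies of $F$ and $F^*$. When $f$ has uniform margins, these include the sums of the fourth and higher even powers of its canonical correlations. For $p<d/4$ the exponent is $3p/(2p+d)$ for the triangle and $4p/(4p+d)$ for every longer cycle. U-statistics are optimal in all these cases.

**Example 3** (three variables). Let $q=3$, $r=0$ and $p<d/4$. The graph $K_{3,3}$ and the triangular prism give polynomials of degree six, with $\omega=2$ and $\omega=3$. U-statistics are optimal for both. They are suboptimal for the quartic (1.3), so the degree of the polynomial does not decide the matter.

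**Example 4** (loss of the parametric rate). In (1.3), take $d=1$ and replace $f$ by $\partial_1\partial_2\partial_3f$. Then $r=1$, $p_*=25/6$ and $p_U=17/4$. Between these values $\Lambda(\hat f)$ is efficient, and no U-statistic of fixed order has risk $O(n^{-1/2})$.

For a larger gap take $G=K_{q+1}$ with $q\ge3$, $r=1$, $d=2q-1$ and $p=q+2$. Then $d<2qr$ and $p>p_*$, so (4.1) holds. However,

$$\gamma_U=\frac{4(q+1)}{2q^2+3q+8}<\frac2q.$$

**Example 5** (one variable). The separation also occurs for univariate densities of any smoothness $p>0$. Choose $\Psi\in C^{\lceil p\rceil}(\mathbb R)$, supported in $[0,1]$ and orthogonal to polynomials of degree at most $p$, such that the functions $2^{l/2}\Psi(2^lx-i)$, for $l\ge0$ and $0\le i<2^l$, are orthonormal. A dyadic dilate of a Daubechies wavelet will do.

For $N=1,2,4,\dots$, arrange the $N^3$ coefficients of $f$ at the level $2^l=N^3$ in a cubic array $\theta_N(f)$. Let $\kappa$ denote unweighted contraction along $K_4$, and put

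$$\Gamma(f)=\sum_NN^{9p-2/3}\kappa(\theta_N(f)).$$

A plug-in estimator of this quartic has risk $O(n^{-1/2})$. Every estimator of fixed order $D$ has risk at least $c_Dn^{-1/2+1/(72p+18)}$. Both claims are proved at the end of Section 6.

## 6. Proofs

### Proof of Theorems 4.1 and 4.2

*Bounds on the rate.* The following lemma is a version for independent samples of the low-degree likelihood ratio calculation; see Kunisky, Wein and Bandeira (2022) and Brennan et al. (2021). For $\sigma,\sigma'\in\{\pm1\}^N$ write $Q=N^{-1}\sum_i\sigma_i\sigma_i'$.

**Lemma 6.1.** *Let $f^0\ge1/2$ and $f^\sigma=f^0+h_\sigma$, $\sigma\in\{\pm1\}^N$, belong to $\mathscr W_p$. Let $\Gamma$ be a functional with $\Gamma(f^\sigma)\ge\Gamma(f^0)+\Delta$ for all $\sigma$. Suppose that for some integer $\nu\ge1$ and all $\sigma,\sigma'$,*

$$\Big|\int\frac{h_\sigma h_{\sigma'}}{f^0}\Big|\le a^2|Q|^\nu,\qquad 2e\,\nu^{\nu/2}\,na^2D^{(\nu-2)_+/2}\le N^{\nu/2}.$$

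*Then every estimator of $\Gamma$ of order $D$ has risk at least $\Delta/3$.*

**Proof.** Let $E_0$ refer to a sample from $f^0$, and $E_1$ to the uniform mixture of the sample laws under $f^\sigma$. The likelihood ratio is $\sum_{I\subset\{1,\dots,n\}}L_I$, where

$$L_I=E_\sigma\prod_{i\in I}(h_\sigma/f^0)(X_i).$$

Since $\int h_\sigma=0$, the variable $L_I$ is orthogonal under $E_0$ to every function that omits some observation indexed by $I$. In particular the $L_I$ are mutually orthogonal. For $T$ of order $D$ it follows that

$$E_1T-E_0T=E_0\Big[(T-\Gamma(f^0))\sum_{1\le|I|\le D}L_I\Big].$$

For independent uniform $\sigma,\sigma'$, Khintchine's inequality gives $E|Q|^x\le(x/N)^{x/2}$ when $x\ge1$. Hence

$$\sum_{1\le|I|\le D}E_0L_I^2\le\sum_{t=1}^D\binom nta^{2t}E|Q|^{\nu t}\le\sum_{t=1}^D\Big\{\frac{ena^2}t\Big(\frac{\nu t}N\Big)^{\nu/2}\Big\}^t\le\sum_{t\ge1}2^{-t}=1.$$

If $T$ has risk $R$, then $\Delta-2R\le E_1T-E_0T\le R$. □

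Fix $2\le s\le\omega$ and put $\ell=s-1$. Define

$$\psi(z)=(2z_1-1)\prod_{i=1}^d\{z_i(1-z_i)\}^{\lceil p\rceil+1}$$

on $[0,1]^d$, and $\psi=0$ elsewhere. Then $|\psi|\le1$, and $\psi$ is odd about the center of the cube. Let $\chi(x)=\psi(2x-\mathbf1)$, which is supported in $[1/2,1]^d$.

Divide $A=[0,1/2)^d$ into $N=m^d$ equal cubes, with lower corners $z^{(i)}/(2m)$. Put

$$\zeta_\sigma(x)=\sum_{i=1}^N\sigma_i\psi(2mx-z^{(i)}).$$

Let $a_0$ be a small positive rational constant, and let $a\in[a_0m^{-p}/2,\ a_0m^{-p}]$. Define

$$f^0=1+a_0\chi^{\otimes q},\qquad h_\sigma(x)=a\sum_{\substack{I\subset\{1,\dots,q\}\\|I|=\ell}}\ \prod_{i\in I}\zeta_\sigma(x_i)\prod_{i\notin I}\chi(x_i). \tag{6.1}$$

Derivatives of $h_\sigma$ of order $t\le\lceil p\rceil$ are bounded by $Cam^t$, so $\|h_\sigma\|_{C^p}\le Ca_0$. Both $\chi$ and $\zeta_\sigma$ have mean zero. For small $a_0$, therefore, $f^0$ and $f^\sigma=f^0+h_\sigma$ belong to $\mathscr W_p$ and exceed $1/2$.

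The summands of $h_\sigma$ are nonzero on disjoint sets, and $f^0=1$ on these sets. Thus $|h_\sigma|\le a$ and

$$\Big|\int\frac{h_\sigma h_{\sigma'}}{f^0}\Big|=|Q|^\ell\int h_\sigma^2\le a^2|Q|^\nu\qquad(1\le\nu\le\ell). \tag{6.2}$$

The functions $1,\chi,\zeta_\sigma$ are mutually orthogonal for $\langle\cdot,\cdot\rangle_r$, and $\langle\zeta_\sigma,\zeta_\sigma\rangle_r=cm^{2r}$. Expand $\Lambda(f^\sigma)$ multilinearly into products of these three functions. By (3.2), every term is nonnegative. The terms that do not involve $h_\sigma$ sum to $\Lambda(f^0)$.

Choose a clique with $s$ vertices. One further term places $\zeta_\sigma$ on the edges of this clique and $\chi$ on all other edges. Consequently

$$\Lambda(f^\sigma)-\Lambda(f^0)\ge\Delta:=a^sa_0^{k-s}\langle\zeta_\sigma,\zeta_\sigma\rangle_r^{\binom s2}\langle\chi,\chi\rangle_r^{kq/2-\binom s2}\ge cm^{-b_s}. \tag{6.3}$$

Take $m=\lceil(nD^{(\nu-2)_+/2})^{1/(2p+\nu d/2)}\rceil$. For small $a_0$, Lemma 6.1 gives

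$$R_{n,D}\ge c\big(nD^{(\nu-2)_+/2}\big)^{-b_s/(2p+\nu d/2)}\qquad(1\le\nu<s\le\omega). \tag{6.4}$$

The choice $s=\omega$, $\nu=\omega-1$ gives the second lower bound in Theorem 4.2. When $\nu\le2$, the right side does not involve $D$, so we may take $D=n$. This yields $R_n\ge cn^{-\alpha_2}$, and $R_n\ge cn^{-\beta_s}$ for $3\le s\le\omega$.

Finally, compare $f^0$ with $f^0+cn^{-1/2}\chi^{\otimes q}$. The same expansion shows that the values of $\Lambda$ differ by at least a constant times $n^{-1/2}$. The chi-squared divergence of the sample laws is at most $(1+2c^2/n)^n-1\le1$ for small $c$. The last step of Lemma 6.1 then gives $R_n\ge c'n^{-1/2}$. All the lower bounds are now proved.

*Achievability.* We expand $\Lambda$ by resolution level and estimate the terms separately. Write $\Lambda_{\mathbf j}(f)=\Lambda(f_{j_1},\dots,f_{j_k})$, and let

$$U_t=\{v:j_v\ge t\},\qquad1\le t\le j_{\max}:=\max_vj_v.$$

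Let $\mathscr S$ be the family of nonempty vertex sets whose induced subgraphs have no isolated vertex. Call $\mathbf j$ *admissible* if every $U_t$ belongs to $\mathscr S$.

If $\mathbf j$ is not admissible, some vertex $v$ has $j_v>j_u$ for all its neighbors $u$. Every nonzero coefficient of an element of $H_{j_v}$ has a frequency with $|\xi|_\infty\ge2^{j_v-1}$, and the neighbors have no such frequency. Hence $\Lambda$ vanishes on $H_{j_1}\times\dots\times H_{j_k}$. From now on, sums run over admissible $\mathbf j$ only.

Let $e(U)$ be the number of edges inside $U$, and put

$$b(U)=p|U|-2re(U)\ge(p-qr)|U|>0.$$

By (2.1) and Proposition 3.3, we have $\Lambda(f)=\sum_{\mathbf j}\Lambda_{\mathbf j}(f)$ with

$$|\Lambda_{\mathbf j}(f)|\le CB(\mathbf j),\qquad B(\mathbf j):=\lambda(\mathbf j)\prod_v2^{-pj_v}=\prod_t2^{-b(U_t)}. \tag{6.5}$$

**Lemma 6.2.** *Given a cost function $\pi:\mathscr S\to(0,\infty)$, put*

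$$y_\pi(\mathbf j)=n^{-1}\prod_t2^{\pi(U_t)},\qquad\gamma=\min\Big\{\frac12,\ \min_{U\in\mathscr S}\frac{b(U)}{\pi(U)}\Big\}.$$

*Then*

$$\sum_{\mathbf j}B(\mathbf j)\min\{1,y_\pi(\mathbf j)\}^{1/2}\le Cn^{-\gamma}(\log n)^k. \tag{6.6}$$

*The logarithm may be omitted if all the ratios $b(U)/\pi(U)$ exceed $1/2$. It may also be omitted if $\gamma<1/2$ and all minimizing sets have the same cardinality.*

**Proof.** The vector $\mathbf j$ is determined by its chain of distinct sets $U_t$ and their multiplicities $l_i\ge1$. There are finitely many chains, each of length at most $k$, so fix one. Write $b^{(i)},\pi^{(i)}$ for the values along it. The summand is

$$2^{-\sum b^{(i)}l_i}\min\{1,y\}^{1/2},\qquad y=n^{-1}2^{\sum\pi^{(i)}l_i}.$$

This equals

$$n^{-\gamma}\,2^{-\sum(b^{(i)}-\gamma\pi^{(i)})l_i}\,\min\{y^{-\gamma},y^{1/2-\gamma}\}. \tag{6.7}$$

The last two factors are at most $1$. Hence the terms with all $l_i\le C\log n$ satisfy (6.6). Since each $b^{(i)}>0$, the other terms sum to $O(n^{-1/2})$ when $C$ is large.

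If $b^{(i)}>\gamma\pi^{(i)}$ for every $i$, then (6.7) sums to $O(n^{-\gamma})$. Under the additional hypotheses, the only other possibility is that $\gamma<1/2$ and equality holds for exactly one $i$. Sum over that $l_i$ first. The values of $y$ form a geometric progression, so the last factor in (6.7) has a bounded sum, uniformly in the other multiplicities. The remaining sums are geometric. □

**Lemma 6.3.** *Let $S$ be a nonempty set of vertices. For $v\in S$, let $g_v\in H_{j_v}$ be independent and centered, with covariance operators at most $C/n$ times the identity. For $v\notin S$, let $g_v\in H_{j_v}$ be fixed, with $\|g_v\|_2\le2L2^{-pj_v}$. Then*

$$E\Lambda(g_1,\dots,g_k)^2\le CB(\mathbf j)^2\,n^{-|S|}\prod_t2^{2p|S\cap U_t|+d\,e(S\cap U_t)}.$$

**Proof.** Write $\Lambda(g_1,\dots,g_k)=\langle Z,\bigotimes_{v\in S}g_v\rangle$ with $Z$ a fixed array. The covariance of the tensor product is the tensor product of the covariances. So the second moment is at most $Cn^{-|S|}\|Z\|_2^2$.

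The edge weights contribute a factor at most $C\lambda(\mathbf j)$ to $\|Z\|_2$. Apart from them, $Z$ is a tensor product of two kinds of factors. Each edge $uv$ inside $S$ gives an identity matrix of size $\dim V_{\min(j_u,j_v)}$. The vertices outside $S$ give the contraction of their arrays, with the indices on edges into $S$ left free. By Proposition 3.2,

$$\|Z\|_2^2\le C\lambda(\mathbf j)^2\prod_{e=uv\subset S}2^{d\min(j_u,j_v)}\prod_{v\notin S}2^{-2pj_v}.$$

The definitions of $B(\mathbf j)$ and $U_t$ turn this into the stated bound. □

*The U-statistic.* Put

$$\rho(U)=\max_{\emptyset\ne S\subset U}\frac{e(S)}{|S|},\qquad\pi_1(U)=2p+d\rho(U).$$

Split the sample into $k$ parts of size $\lfloor n/k\rfloor$, and let $\tilde f_j^{(v)}$ be the empirical projection from part $v$. Define

$$\tilde\Lambda=\sum_{y_{\pi_1}(\mathbf j)\le1}\Lambda\big(\tilde f^{(1)}_{j_1},\dots,\tilde f^{(k)}_{j_k}\big).$$

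This estimator has order $k$. Every retained term has $2^{2pj_{\max}}\le n$. Thus only polynomially many frequencies, of polynomial size, occur, and $\tilde\Lambda$ can be computed to accuracy $1/n$ in polynomial time.

In a retained term, write each argument as its mean plus a centered error and expand. We have

$$2p|S\cap U_t|+d\,e(S\cap U_t)\le|S|\pi_1(U_t).$$

By Lemma 6.3, the part with errors at the vertices in $S\neq\emptyset$ has second moment at most $CB^2y_{\pi_1}^{|S|}\le CB^2y_{\pi_1}$. An omitted term is bounded by (6.5). By Minkowski's inequality, the risk is at most a constant times the left side of (6.6), with $\pi=\pi_1$. It remains to minimize $b/\pi_1$.

Suppose first that $r=0$. Let $U\in\mathscr S$, and let $s\ge2$ be the clique number of the graph induced on $U$. Turán's theorem gives $e(S)\le(1-1/s)|S|^2/2$ for every $S\subset U$. Therefore

$$\frac{\pi_1(U)}{b(U)}\le\frac2{|U|}+\frac d{2p}\Big(1-\frac1s\Big)\le\frac2s+\frac d{2p}\Big(1-\frac1s\Big)=\frac1{\alpha_s},$$

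with equality throughout exactly when $U$ is a clique. If $p<d/4$, then $\alpha_s$ decreases strictly in $s$, so the minimizing sets are the cliques of size $\omega$. If $p\ge d/4$, all ratios $b/\pi_1$ are at least $1/2$, strictly so when $p>d/4$.

Suppose next that $G$ is complete and $r\ge1$. A set of size $s$ has ratio $\alpha_s$. By (F2), $\alpha_s>\min\{1/2,\alpha_k\}$ for $1<s<k$.

In both cases Lemma 6.2 gives the risk bound in Theorem 4.2. This also proves Theorem 4.1 when $\omega\le3$, since then $\gamma_*=\gamma_U$.

*The minimax estimator for $\omega\ge4$.* Put

$$\pi_2(U)=\begin{cases}2p+d/2,&|U|=2,\\2p+d,&|U|\ge3.\end{cases}$$

Split the sample into three parts of size $\lfloor n/3\rfloor$. For each admissible $\mathbf j$, choose an edge $uv$ with $j_u=j_v=j_{\max}$. If $y_{\pi_2}(\mathbf j)>1$, estimate $\Lambda_{\mathbf j}(f)$ by zero. Otherwise estimate it by $\Lambda(g_1,\dots,g_k)$, where

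$$g_u=\tilde f^{(1)}_{j_u},\qquad g_v=\tilde f^{(2)}_{j_v},\qquad g_z=\hat f^{(3)}_{j_z}\quad(z\ne u,v).$$

The estimator of $\Lambda(f)$ is the sum of these estimates.

Consider a retained term. Condition on the third part of the sample, and apply Lemma 6.3 to the nonempty sets $S\subset\{u,v\}$. For these sets, $2p|S|+d\,e(S)\le|S|\pi_2(U_t)$. Hence replacing $g_u,g_v$ by their means changes the term by at most $CBy_{\pi_2}^{1/2}$ in root mean square.

Now replace each remaining $g_z$ by $f_{j_z}$, one at a time. At every step all the other arguments satisfy the deterministic norm bound in (2.2). By Proposition 3.3 and (2.2), the root mean square change is at most

$$CB(\mathbf j)\,n^{-1/2}2^{(p+d/2)j_z}\le CB(\mathbf j)\,y_{\pi_2}(\mathbf j)^{1/2}.$$

The inequality holds because $U_t$ contains $u$, $v$ and $z$ for all $t\le j_z$. The risk is therefore at most a constant times the left side of (6.6), with $\pi=\pi_2$.

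When $r=0$, the ratio $b/\pi_2$ is $4p/(4p+d)$ for sets of size two, and $sp/(2p+d)$ for sets of size $s\ge3$. For $p<d/4$, the minimum is $\beta_3$, attained only at size three. For $p\ge d/4$ all ratios are at least $1/2$, strictly so when $p>d/4$.

When $G$ is complete and $r\ge1$, the ratios are $\alpha_2,\beta_3,\dots,\beta_k$. By (F2),

$$\alpha_2>\min\{1/2,\beta_3\},\qquad\beta_s>\min\{\beta_3,\beta_k\}\quad(3<s<k).$$

Thus $\gamma=\gamma_*$. By (F1), a tie for the minimum among $1/2,\beta_3,\beta_k$ requires $p=p_*$ or $p=(k+2)r$. Lemma 6.2 completes the proof of Theorem 4.1.

Finally, let $\omega\ge4$ and $p<p_U$. Then $\alpha_\omega<1/2=\alpha_1$, so (F2) gives $\beta_3=\alpha_3>\alpha_\omega$. Also $\beta_\omega>\alpha_\omega$ by definition. Hence $\gamma_*>\gamma_U$. In all other cases either $\omega\le3$ or $\gamma_U=1/2$, and there is no gap. □

### Proof of Theorem 4.3

Replace the arguments of $\Lambda_{\mathbf j}(\hat f)$ by those of $\Lambda_{\mathbf j}(f)$, one at a time. Proposition 3.3 and (2.2) give

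$$\big\{E(\Lambda_{\mathbf j}(\hat f)-\Lambda_{\mathbf j}(f))^2\big\}^{1/2}\le CB(\mathbf j)\min\{1,\ n^{-1}2^{(2p+d)j_{\max}}\}^{1/2}. \tag{6.8}$$

Lemma 6.2 applies with the constant cost $2p+d$. The ratios are $\beta_2,\dots,\beta_k$, where $k=q+1$.

Put $p_0=kr+d/(2q)$. Since $q\ge2$ and $d<2qr$,

$$2r+d/2<p_0<(k+1)r.$$

If $p\le p_0$, then (F1) gives $\beta_k\le1/2$, with equality only at $p_0$, and $\beta_k<\beta_2$. By (F2), $\beta_k$ is the unique smallest ratio. If $p>p_0$, then $\beta_2$ and $\beta_k$ exceed $1/2$, and hence so do all the ratios. It follows that $p_*=p_0$ and $\gamma_*=\min\{1/2,\beta_k\}$. Lemma 6.2 gives the risk bound.

Now let $p>p_*$. Because all the ratios exceed $1/2$, summing over chains as in Lemma 6.2 shows that

$$\sum_{\mathbf j}B(\mathbf j)2^{(p+d/2)j_{\max}}<\infty. \tag{6.9}$$

Let $w_{\mathbf j}$ be the $L^2$ gradient at $f$ of the finite-dimensional polynomial $\Lambda_{\mathbf j}$. By Proposition 3.3, $\|w_{\mathbf j}\|_2\le CB(\mathbf j)2^{pj_{\max}}$. So $w_f=\sum w_{\mathbf j}$ converges in $L^2$, uniformly over $\mathscr W_p$. It represents the derivative $h\mapsto\sum_v\Lambda(f,\dots,h,\dots,f)$ on $C^p$.

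Multiply (4.1) by $\sqrt n$. By (6.8) and (6.9), the terms with $j_{\max}>J$ contribute to the left side an amount whose root mean square tends to zero as $J\to\infty$, uniformly in $n$ and $f$. Since $f\le M$, the same is true of their contribution to the sum on the right. It therefore suffices to prove the expansion for the terms with $j_{\max}\le J$, where $J$ is fixed.

By Proposition A.2, with probability tending uniformly to one, $\hat f_j=\tilde f_j$ for all $j\le J$. On this event the finite sum is a fixed polynomial in finitely many sample means of bounded functions. Taylor's formula gives the required linear term, with a remainder that is $O_P(1/n)$ uniformly in $f$. □

### Proof of Theorem 4.4

Use (6.1) with $s=\omega$ and $\ell=\omega-1$, taking $m$ and $1/a$ to be powers of two. We turn each XOR pair $(i,y)$ into one observation, as follows.

1. Draw $x=(x_1,\dots,x_q)$ from $f^0$. Unless exactly $\ell$ of its $q$ components lie in $A$, output $x$ and stop.
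2. Translate those $\ell$ components, in order, into the cubes numbered $i_1,\dots,i_\ell$, keeping their relative positions $z_1,\dots,z_\ell\in[0,1)^d$. Continue to call the point $x$, and put
$$g(x)=\prod_{t=1}^\ell\psi(z_t)\prod_{t:\,x_t\notin A}\chi(x_t).$$
3. Let $x'$ be obtained from $x$ by reflecting the first component in $A$ through the center of its cube. Output $x$ with probability $(1+yg(x))/2$, and $x'$ otherwise.

We have $f^0=1$ on the region where step 2 is reached. On that region the cube labels are independent and uniform, and are independent of the relative positions and the other components. So step 2 does not change the law of $x$.

The reflection preserves Lebesgue measure and the cube labels, and $g(x')=-g(x)$. The density of the output on this region is therefore $1+E(y\mid i,\sigma)g(x)$, where $i$ lists the cubes of $x$. Elsewhere the density is $f^0$, and $h_\sigma=0$. Thus the outputs form a sample from $f^0$ under the null hypothesis. Under the alternative, given $\sigma$, they form a sample from $f^\sigma$.

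Suppose that a polynomial-time estimator $T$ has risk $O(n^{-\alpha_\omega-\eta})$. Take

$$n=\lfloor m^{2p+\ell d/2-\delta d}\rfloor.$$

For small $\delta>0$ we have $n\le N^{1/\delta}$ and $na^2\le N^{\ell/2-\delta}$, and also

$$(2p+\ell d/2-\delta d)(\alpha_\omega+\eta)>b_\omega.$$

By (6.3), the risk of $T$ is $o(\Delta)$. The test that rejects when $T>\Lambda(f^0)+\Delta/2$ then has both error probabilities tending to zero.

All functions in the construction are piecewise polynomials with rational coefficients. Hence the threshold is a rational number computable in polynomial time. The polynomially many digits read by $T$ can also be generated in polynomial time, with total variation error $o(1)$: use rejection sampling in step 1, and make each comparison with sufficiently many extra digits. This contradicts Assumption 2.1. □

### Proof for Example 5

The vanishing moments of $\Psi$ give $\|\theta_N(f)\|_2\le CN^{-3p}$, so the series for $\Gamma$ converges absolutely. For $N\le n$, identify the span of the wavelets at that level with $(\mathbb R^N)^{\otimes3}$. Apply Proposition A.1 with $K=N$ and with products of net vectors as test functions, as in (A.1). For $N>n$ use zero. This gives arrays $\hat\theta_N$ with

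$$\|\hat\theta_N\|_2\le CN^{-3p},\qquad E\|\hat\theta_N-\theta_N\|_\vee^2\le CN/n.$$

By Proposition 3.3, plugging in the function with these coefficients has risk at most

$$C\sum_NN^{9p-2/3}N^{-9p}(N/n)^{1/2}\le Cn^{-1/2}.$$

For the lower bound, identify $i\in\{0,\dots,N^3-1\}$ with its position $(i_1,i_2,i_3)$ in the array. Take $f^0=1$ and

$$h_\sigma(x)=a\sum_i\sigma_{i_1}\sigma_{i_2}\sigma_{i_3}\Psi(N^3x-i),\qquad a=cN^{-3p}.$$

For small $c$, the densities $1+h_\sigma$ lie in the Hölder ball. Moreover

$$\int h_\sigma h_{\sigma'}=a^2Q^3,\qquad\Gamma(1)=0,\qquad\Gamma(1+h_\sigma)=c^4N^{-3p-2/3}.$$

Lemma 6.1 applies with $\nu=3$ and $N^{6p+3/2}\asymp nD^{1/2}$. The resulting exponent is

$$\frac{3p+2/3}{6p+3/2}=\frac12-\frac1{72p+18}.\qquad\square$$

## Appendix

The construction is a minimum distance fit to robust estimates of linear functionals, in the manner of Yatracos (1985) and Lugosi and Mendelson (2019). The Euclidean constraint is what allows Proposition 3.3 to be applied.

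### A.1. The estimator

Let $H$ be a finite-dimensional space of bounded functions, and let $\mathscr N$ be a finite subset of its $L^2$ unit ball. Let $K\ge1$ and $R>0$. With $\vartheta=(n/K)^{1/2}$, define the clipped means

$$\mu_\tau=\frac1n\sum_{i=1}^n\max\{-\vartheta,\min(\tau(X_i),\vartheta)\},\qquad\tau\in\mathscr N.$$

Let $\hat g$ minimize

$$\max_{\tau\in\mathscr N}|\mu_\tau-\langle g,\tau\rangle|\qquad\text{over }g\in H,\ \|g\|_2\le R.$$

If there are several minimizers, take the one of least norm.

To define $\hat f_j$, choose a $1/(2q)$-net of the unit sphere of $V_j$ with at most $(1+4q)^{\dim V_j}$ points. Let $\mathscr N_j$ consist of the projections on $H_j$ of all products $u_1\otimes\dots\otimes u_q$ of net points. Approximating the factors of an arbitrary product one at a time shows that

$$\|g\|_\vee\le2\max_{\tau\in\mathscr N_j}|\langle g,\tau\rangle|\quad(g\in H_j),\qquad\log|\mathscr N_j|\le C2^{jd}. \tag{A.1}$$

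If $2^{jd}\le n$, let $\hat f_j$ be $\hat g$ with $H=H_j$, $\mathscr N=\mathscr N_j$, $K=2^{jd}$ and $R=2L2^{-jp}$. Otherwise let $\hat f_j=0$.

### A.2. Properties

**Proposition A.1.** *Suppose that $f\le M$, that the projection $f_H$ of $f$ on $H$ has norm at most $R$, and that $\log|\mathscr N|\le C_0K$. Then*

$$E\max_{\tau\in\mathscr N}\langle\hat g-f_H,\tau\rangle^2\le C(M,C_0)K/n.$$

**Proof.** Since $f_H$ is feasible,

$$\max_\tau|\langle\hat g-f_H,\tau\rangle|\le2\max_\tau|\mu_\tau-\langle f,\tau\rangle|.$$

We have $E\tau(X_1)^2\le M$. Hence the bias of $\mu_\tau$ is at most $M/\vartheta=M(K/n)^{1/2}$.

A centered clipped summand is bounded by $2\vartheta$ and has variance at most $M$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$E\exp\{\pm n(\mu_\tau-E\mu_\tau)/(2\vartheta)\}\le\exp(MK/4).$$

By a union bound, for all $z>0$,

$$P\Big\{\max_\tau|\mu_\tau-E\mu_\tau|>\frac{2\vartheta}n(CK+z)\Big\}\le e^{-z}.$$

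Integrate this bound, using $\vartheta K/n=(K/n)^{1/2}$ and $K\ge1$. □

**Proposition A.2.** *The bounds (2.2) hold uniformly over $\mathscr W_p$. For each fixed $j$, $P(\hat f_j=\tilde f_j)\to1$ uniformly over $\mathscr W_p$. Finally, $E\|\hat f-f\|_2^2\le Cn^{-2p/(2p+qd)}$.*

**Proof.** The norm constraint gives the first bound in (2.2), and also $\|\hat f_j-f_j\|_2\le3L2^{-jp}$. This is enough for the second bound when $2^{jd}>n$. When $2^{jd}\le n$, combine it with Proposition A.1 and (A.1).

For fixed $j$, the finitely many test functions are bounded, so no clipping occurs once $n$ is large. The criterion then vanishes at $\tilde f_j$, and by (A.1) it vanishes nowhere else. By (2.1) and Chebyshev's inequality, $\tilde f_j$ satisfies the constraint with probability tending uniformly to one.

For $g\in H_j$, fixing $q-1$ indices leaves a vector of Euclidean norm at most $\|g\|_\vee$. Hence $\|g\|_2^2\le(\dim V_j)^{q-1}\|g\|_\vee^2$, and

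$$E\|\hat f-f\|_2^2\le C\sum_j\min\{2^{-2jp},2^{jqd}/n\}\le Cn^{-2p/(2p+qd)}.\qquad\square$$

## References

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23** 11–29.

Brennan, M., Bresler, G., Hopkins, S. B., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. In *Conference on Learning Theory*.

Bresler, G. and Harbuzova, A. (2026). Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.

Cai, T. T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.* **33** 2930–2956.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

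Goldstein, L. and Messer, K. (1992). Optimal plug-in estimators for nonparametric functional estimation. *Ann. Statist.* **20** 1306–1328.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* **24** 485–507.

Kohayakawa, Y., Nagle, B., Rödl, V. and Schacht, M. (2010). Weak hypergraph regularity and linear hypergraphs. *J. Combin. Theory Ser. B* **100** 151–160.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45** 2218–2247.

Kunisky, D., Moore, C. and Wein, A. S. (2024). Tensor cumulants for statistical inference on invariant distributions. arXiv:2404.18735.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2022). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. In *Mathematical Analysis, its Applications and Computation*. Springer.

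Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* **24** 659–681.

Lugosi, G. and Mendelson, S. (2019). Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields* **175** 957–973.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lecture Notes in Math.* **1738**. Springer.

Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. In *Advances in Neural Information Processing Systems* **27**.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Tang, R., Han, Y. and Zhang, A. R. (2026). Statistical and computational limits for cumulant tensor inference: A regime in which efficient detection is harder than efficient estimation. arXiv:2603.26029.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.
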